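\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\begin{document}
\def\argmin{\mathop{\rm argmin}}
\def\sgn{\mathop{\rm sgn}}
\def\dist{\mathop{\rm dist}}
\def\O{\Omega}
\def\G{\Gamma}
\def\p{\partial}
\def\R{\mathbb{R}}
\def\LT{{L_2(\O)}}
\def\LTG{{L_2(\G)}}
\def\HOne{{H^1(\O)}}
\def\cL{\mathcal{L}}
\def\bv{\bar v}
\def\eps{\varepsilon}

\title[Neumann Boundary Control with Vanishing Control Cost]
{Regularity, Chattering and Error Estimates for Elliptic Neumann
Boundary Control Problems with Vanishing Control Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We consider the linear-quadratic elliptic Neumann boundary control problem with
pointwise control constraints on a smooth or polyhedral domain in two or three
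dimensions, and we allow the weight $\gamma$ of the control cost to vanish.
The coefficients and the data are smooth near the boundary and may be rough
elsewhere. The control bounds are piecewise smooth and strictly ordered.
Without any assumption on the solution, we prove that the optimal control for
$\gamma=0$ has a positive order of Sobolev regularity. On smooth planar domains
it belongs to $H^s$ for every $s<1/2$, which is optimal. We deduce error
estimates for the control, uniform in $\gamma\in[0,1]$, for finite element
methods in which the weight is kept above a mesh dependent threshold.
We also show that for $\gamma=0$ and a nonempty open set of smooth targets the
optimal control chatters, as in Fuller's problem.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:Intro}
Let $\O\subset\R^d$ ($d=2,3$) be a bounded domain that is either Lipschitz
polyhedral or of class $C^\infty$, let $\G=\p\O$, $f,y_d\in\LT$, and
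\begin{equation*}
 a(y,z)=\int_\O A\nabla y\cdot\nabla z\,dx+\int_\O\kappa yz\,dx .
\end{equation*}
Here $A$ and $\kappa$ are bounded and measurable, $A$ is symmetric and uniformly
positive definite, $\kappa\geq0$ and $\|\kappa\|_{L_1(\O)}>0$.
For $\gamma\in[0,1]$ we seek
\begin{equation}\label{eq:LQ}
 (\bar y_\gamma,\bar u_\gamma)=\argmin_{(y,u)}
 \frac12\big[\|y-y_d\|_\LT^2+\gamma\|u\|_\LTG^2\big]
\end{equation}
among the pairs $(y,u)\in\HOne\times\LTG$ that satisfy
\begin{gather}
 a(y,z)=\int_\O fz\,dx+\int_\G uz\,ds\qquad\forall\,z\in\HOne,\label{eq:PDE}\\
 \phi_1\leq u\leq\phi_2\quad\text{on $\G$}.\label{eq:Box}
\end{gather}

We denote by $\Sigma$ the set of the relatively open sides of $\G$ and by $E$ the
union of their relative boundaries. If $\O$ is smooth, then $\Sigma=\{\G\}$ and
$E=\emptyset$. The following assumption is in force throughout the paper.
\begin{enumerate}
\item[(S)] There is a neighborhood $U$ of $\G$ such that $A$, $\kappa$, $f$ and
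 $y_d$ coincide on $U\cap\O$ with $C^\infty$ functions on $\R^d$, where the
 extension of $A$ is symmetric positive definite and that of $\kappa$ is
 nonnegative. For each $\sigma\in\Sigma$ we have
 $\phi_1,\phi_2\in C^\infty(\bar\sigma)$ and $\phi_1<\phi_2$ on $\bar\sigma$.
\end{enumerate}

Finite element methods for \eqref{eq:LQ}--\eqref{eq:Box} with a fixed $\gamma>0$
are well understood (cf.\ \cite{CMT,HiMa,APR}), and Brenner and Sung \cite{BS}
have given an analysis in terms of projection errors that also covers rough
coefficients. The constants in these estimates blow up as $\gamma\downarrow0$,
and the regularity of the control is read off from a projection formula that
contains $1/\gamma$. Rates for the control that survive the limit are known under
hypotheses on the unknown solution: a source condition (cf.\ \cite{Neubauer}),
a bound for the measure of the set where the adjoint state is small, which forces
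the control to be bang-bang (cf.\ \cite{WW1,DH}), or a combination of the two
(cf.\ \cite{WW2,vD}).

The difficulty is that the adjoint state $\bar p_0$ can vanish on a part of $\G$.
We call the interior $D$ of $\{x\in\G\setminus E:\bar p_0(x)=0\}$ the
\emph{singular region}. For ordinary differential equations the junction of a
singular arc and a bang-bang arc is a classical subject (cf.\ \cite{MP,ZB}).
Fuller \cite{Fuller} found that it can involve infinitely many switches, and Kupka
\cite{Kupka} proved that such chattering is stable under perturbations.
It also occurs in the control of a vibrating beam (cf.\ \cite{ZM}).
We are not aware of corresponding results for elliptic boundary control.

We will prove the following results under (S) alone.
\begin{enumerate}[(i)]
\item There exists $s>0$ such that $\bar u_0\in H^s(\sigma)$ for all
 $\sigma\in\Sigma$ (Theorem~\ref{thm:Reg}). If $d=2$, then
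 $\bar u_0\in H^s_{\rm loc}(\G\setminus E)$ for every $s<1/2$
 (Theorem~\ref{thm:Reg2D}), and this is false in general for $s=1/2$.
\item At each point of $\p D\setminus E$, either $\bar u_0$ meets one of the bounds
 tangentially in an integral sense, or every neighborhood of the point contains
 open sets where $\bar u_0=\phi_1$ and where $\bar u_0=\phi_2$
 (Theorem~\ref{thm:Junction}). For every choice of the other data, the second
 alternative occurs for a nonempty open set of smooth targets. If $d=2$, the
 optimal controls for these targets have infinitely many jumps
 (Theorem~\ref{thm:Open}).
\item We have $\|\bar u_\gamma-\bar u_0\|_\LTG\leq C\gamma^{s/3}$ for some $s>0$.
 On smooth planar domains every exponent below $1/6$ is valid, and no exponent
 above $1/6$ is valid for all targets (Theorem~\ref{thm:Tikhonov}).
 This leads to error estimates for the control that are uniform in
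 $\gamma\in[0,1]$, provided the weight in the discrete problem is kept above a
 mesh dependent threshold (Theorem~\ref{thm:FEM}).
\end{enumerate}

The proofs start from one observation. The map from the control to the trace of
the adjoint state behaves like $(-\Delta)^{-3/2}$ on $\G$. Its composition with
the \emph{local} operator $\Delta^2$ therefore behaves like $(-\Delta)^{1/2}$,
which has a sign wherever its argument attains a maximum or a minimum.
This turns the nonlocal optimality system into a fourth order differential
inequality.

Section~\ref{sec:Continuous} contains the optimality conditions and
Section~\ref{sec:Inequality} the differential inequality. Regularity is treated in
Section~\ref{sec:Regularity} and chattering in Section~\ref{sec:Chattering}.
We describe the discrete problem in Section~\ref{sec:Discrete}, derive the error
estimates in Section~\ref{sec:Analysis}, and list some open questions in
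Section~\ref{sec:Conclusions}. Two lemmas based on the pseudodifferential calculus
are proved in Appendix~\ref{app:PsDO}.

The letters $C$ and $c$ stand for positive constants that may change from line to
line. They never depend on $\gamma$ or on the mesh sizes. We write $n=d-1$,
$\cL z=-\nabla\cdot(A\nabla z)+\kappa z$, and $\langle\cdot,\cdot\rangle$ for the
inner product of $\LTG$. The ball in $\R^n$ with center $0$ and radius $r$ is $B_r$.

\section{The Continuous Problem}\label{sec:Continuous}
Let $S:\LTG\to\LT$ be the solution operator of \eqref{eq:PDE} with $f=0$.
It is compact and injective, and the admissible controls form a bounded closed
convex set. Hence \eqref{eq:LQ}--\eqref{eq:Box} has a unique solution for every
$\gamma\in[0,1]$. With the adjoint state $\bar p_\gamma\in\HOne$ given by
\begin{equation}\label{eq:Adjoint}
 a(z,\bar p_\gamma)=\int_\O(\bar y_\gamma-y_d)z\,dx\qquad\forall\,z\in\HOne,
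\end{equation}
the solution is characterized by
\begin{equation}\label{eq:VI}
 \langle\bar p_\gamma+\gamma\bar u_\gamma,u-\bar u_\gamma\rangle\geq0
 \qquad\text{for all $u$ that satisfy \eqref{eq:Box}.}
\end{equation}
For $\gamma>0$ this means
\begin{equation}\label{eq:Projection}
 \bar u_\gamma=\max\big(\phi_1,\min(\phi_2,-\bar p_\gamma/\gamma)\big).
\end{equation}

For $\gamma=0$ we normalize the control. Let $\phi_0=(\phi_1+\phi_2)/2$ and
$\psi=(\phi_2-\phi_1)/2$, let $y_m$ be the state associated with $\phi_0$, and put
\begin{equation*}
 \bar u_0=\phi_0+\psi\bv,\qquad Tv=S^*S(\psi v),\qquad q_d=S^*(y_d-y_m),
 \qquad q=-\bar p_0\big|_\G .
\end{equation*}
Then
\begin{equation}\label{eq:Reduced}
 \bv=\argmin_{|v|\leq1}\Big[\frac12\|S(\psi v)\|_\LT^2-\langle q_d,\psi v\rangle\Big],
\end{equation}
and \eqref{eq:VI} becomes
\begin{equation}\label{eq:Sign}
 q=q_d-T\bv,\qquad|\bv|\leq1,\qquad\bv=\sgn q\quad\text{a.e.\ on $\{q\neq0\}$}.
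\end{equation}

If $\zeta\in H^2(\O)$ is supported in $U$ and its conormal derivative vanishes on
$\G$, then Green's formula gives
\begin{equation}\label{eq:Green}
 S^*(\cL\zeta)=\zeta\big|_\G .
\end{equation}

\begin{remark}\label{rem:Necessary}\rm
Some smoothness of $A$ near $\G$ is needed for (i). Let $\O=(0,1)^2$, $\kappa=1$,
$f=y_d=x_1$, $\phi_2=-\phi_1=3$ and $A=\mathrm{diag}(b(x_2),1)$, where $b$ is any
measurable function with values in $[1,2]$. Then $\bar y_0=x_1$, and $\bar u_0=b$
on the side $x_1=1$.
\end{remark}

\section{A Differential Inequality for the Adjoint State}\label{sec:Inequality}
Let $\delta(x)=\min(1,\dist(x,E))$, with $\delta=1$ if $E=\emptyset$, and let
$Q_0=(-\frac12,\frac12)^n$.

\begin{lemma}\label{lem:Chart}
Let $\sigma\in\Sigma$. Every point of $\bar\sigma$ is the origin of a coordinate
chart, on a smooth hypersurface containing $\bar\sigma$, whose range contains
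$\bar Q_0$ and which has the following property. There is a classical
pseudodifferential operator $P$ of order $-3$ on $\R^n$, with a compactly supported
kernel and with principal symbol $\omega(x)|\xi|^{-3}$, $\omega>0$, near
$\bar Q_0$, such that
\begin{equation*}
 |\nabla^j(Tv-Pv)|+|\nabla^jq_d|\leq C_j\delta^{-k_j}
 \qquad\text{on $\sigma_0=\sigma\cap Q_0$}
\end{equation*}
for all $j\geq0$ and all measurable $v$ with $|v|\leq1$. In $Pv$ the function $v$
is replaced by zero outside $\sigma$. The chart, $P$, the exponents $k_j$ and the
bounds for $Tv-Pv$ are independent of $f$ and $y_d$.
\end{lemma}

The proof is in Appendix~\ref{app:PsDO}. From now on we work in such a chart, and
$\Delta$ is the Euclidean Laplacian of $\R^n$. By \eqref{eq:Sign} we have
\begin{equation}\label{eq:q0}
 q=q_0-P\bv\quad\text{on $\sigma_0$},\qquad\text{where}\quad q_0=q_d-(T-P)\bv .
\end{equation}

The operator $N=\Delta^2P$ has the principal symbol $\omega(x)|\xi|$. For
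$x\in Q_0$ its kernel is thus $\omega(x)$ times the kernel of $(-\Delta)^{1/2}$,
up to an error $O(|x-z|^{-n})$. Hence there exists $r_0>0$ such that
\begin{equation}\label{eq:Kernel}
 c|x-z|^{-d}\leq-N(x,z)\leq C|x-z|^{-d}\qquad\text{if $x\in Q_0$ and $0<|x-z|<r_0$.}
\end{equation}
For $|v|\leq1$ we define
\begin{equation*}
 I_\pm[v](x)=\int_\G\frac{1\mp v(z)}{|x-z|^d}\,ds(z)\in[0,\infty],
\end{equation*}
with the distance of $\R^d$, and we write $I_\pm=I_\pm[\bv]$. These functions are
lower semicontinuous by Fatou's lemma.

\begin{lemma}\label{lem:Key}
There exist positive constants $c_0$, $C_0$ and $k$, independent of $f$ and $y_d$,
such that
\begin{equation*}
 \pm\Delta^2Tv(x)\geq c_0I_\pm[v](x)-C_0\delta(x)^{-k}
\end{equation*}
whenever $|v|\leq1$, $v$ is smooth near $x\in\sigma_0$ and $v(x)=\pm1$.
\end{lemma}
\begin{proof}
It suffices to treat the upper sign. The function $\mu=1-v\geq0$ vanishes at $x$
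together with its gradient. If we cut it off within a distance $t$ of $x$, the part
removed is $O(t^{1/2})$ in $C^{1,1/2}$. Letting $t\downarrow0$ we find
\begin{equation*}
 Nv(x)=N1(x)-\int N(x,z)\mu(z)\,dz .
\end{equation*}
We now apply \eqref{eq:Kernel} and Lemma~\ref{lem:Chart}. The points of $\G$ at a
distance $\geq c\delta(x)$ from $x$ contribute at most $C\delta(x)^{-d}$ to
$I_+[v](x)$.
\end{proof}

We may assume $k\geq\max(2,k_0,\dots,k_5)$. Put $g=|\Delta^2q_d|+C_0\delta^{-k}$.
Lemma~\ref{lem:Key} yields the basic inequality
\begin{equation}\label{eq:Basic}
 \pm\Delta^2q(x)\leq g(x)-c_0I_\pm(x)\qquad
 \text{if $\bv$ is smooth near $x$ and $\bv(x)=\pm1$.}
\end{equation}
We also fix $C_1$ so that $G=C_1\delta^{-k}$ satisfies
$G\geq1+g+\sum_{j\leq5}|\nabla^jq_0|$ on $\sigma_0$.
The next lemma is also proved in Appendix~\ref{app:PsDO}.

\begin{lemma}\label{lem:Aux}
\begin{enumerate}[\rm(a)]
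\item For $|v|\leq1$ the functions $Pv$ are bounded in $H^3$ and in $C^2$, and on
 every ball of radius $r$ they differ from a polynomial of degree $\leq3$ by at
 most $Cr^3$.
\item $(-\Delta)^{1/2}(\chi\Delta q)\in L_\infty(\R^n)$ for every
 $\chi\in C_c^\infty(\sigma_0)$.
\item $\bv$ is smooth in $D\cap\sigma_0$, where
 $|\nabla\bv(x)|\leq CG(x)/\dist(x,\p(D\cap\sigma_0))$.
\end{enumerate}
\end{lemma}

In particular $q\in C^2(\sigma_0)$, $q$ is smooth on $\{q\neq0\}$, and
\eqref{eq:Basic} holds on $\{\pm q>0\}$. Where $I_+$ and $I_-$ are large,
\eqref{eq:Basic} forces a small $q$ to vanish. This is the content of the following
lemma, which is in the spirit of the energy method of Bernis \cite{Bernis}.

\begin{lemma}\label{lem:DeadCore}
There exists $\eps_0>0$ with the following property. Let $w\in H^3(B_R)$ be smooth
on $\{w\neq0\}$ and satisfy $(\sgn w)\Delta^2w\leq-1$ there.
If $|w|\leq\eps_0R^4$ in $B_R$, then $w=0$ in $B_{R/2}$.
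\end{lemma}
\begin{proof}
By scaling we can take $R=1$. Let $\frac12\leq t<t'\leq1$, $e=t'-t$, and let
$\zeta\in C_c^\infty(B_{t'})$ satisfy $0\leq\zeta\leq1$, $\zeta=1$ on $B_t$ and
$|\nabla^j\zeta|\leq Ce^{-j}$. We test $\Delta^2w\in H^{-1}$ with
$\zeta^4(|w|-\tau)_+\sgn w$, which is compactly supported in $\{w\neq0\}$ and
converges to $\zeta^4w$ in $H^1$ as $\tau\downarrow0$. This gives
$\int\nabla^2w:\nabla^2(\zeta^4w)+\int\zeta^4|w|\leq0$, and hence
\begin{equation*}
 \int\zeta^4\big(|\nabla^2w|^2+|w|\big)\leq
 Ce^{-2}\int\zeta^2|\nabla w|^2+Ce^{-4}\int_{B_{t'}}w^2 .
\end{equation*}
Integration by parts yields
$\int\zeta^2|\nabla w|^2\leq2\int\zeta^2|w\Delta w|+Ce^{-2}\int_{B_{t'}}w^2$.
By Young's inequality we arrive at
\begin{equation}\label{eq:Cacc}
 \mathcal E(t):=\int_{B_t}\big(|\nabla^2w|^2+|w|\big)\leq C(t'-t)^{-4}\int_{B_{t'}}w^2 .
\end{equation}
In particular $\mathcal E(\frac34)\leq C\eps_0^2\leq1$ for small $\eps_0$.
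Since $n\leq2$, we have
$\|w\|_{L_\infty}\leq C(\|\nabla^2w\|_{L_2}+\|w\|_{L_1})$ on $B_{t'}$, so that
$\int_{B_{t'}}w^2\leq C\mathcal E(t')^{3/2}$ for $t'\leq\frac34$.
Thus $\mathcal E_i=\mathcal E(\frac12+2^{-i-2})$ satisfies
$\mathcal E_{i+1}\leq C16^i\mathcal E_i^{3/2}$ by \eqref{eq:Cacc}.
If $\eps_0$ is small enough, then $\mathcal E_i\leq256^{-i}\mathcal E_0$ by
induction, and $\mathcal E(\frac12)=0$.
\end{proof}

\section{Regularity of the Optimal Control}\label{sec:Regularity}
\subsection{A Result in Two and Three Dimensions}
We first prove a porosity property (cf.\ \cite{KKPS} for the porosity of free
boundaries in second order problems). It is essential that the size of the pores
does not deteriorate when the mean of the control is close to a bound.
We denote the mean of $\bv$ over a cube $Q$ by $v_Q$.

\begin{lemma}\label{lem:Pore}
There exist $K\geq1$ and an integer $M\geq2$, independent of $f$ and $y_d$, with the
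following property. Let $Q\subset\sigma_0$ be an open cube of side $r$ such that
\begin{equation}\label{eq:Mixed}
 1-|v_Q|\geq Kr\sup_QG .
\end{equation}
If $Q$ is divided into $M^n$ congruent open cubes, then on one of them $q$ either
vanishes identically or does not vanish at all.
\end{lemma}
\begin{proof}
By symmetry we can assume $v_Q\geq0$. Put $\mu=1-\bv$ and $m=1-v_Q\in(0,1]$, so that
$r\leq rG\leq m/K$ on $Q$. We suppose that $q$ has a zero in each of the $M^n$ cubes
and show that it vanishes identically on one of them. Let $x_Q$ be the center of $Q$ and
\begin{equation*}
 w(x)=(r/4)^{-3}q(x_Q+rx/4)\qquad\text{for $x\in(-2,2)^n$}.
\end{equation*}
The constants below are independent of $K$ and $M$ once these are large.

By \eqref{eq:q0}, Lemma~\ref{lem:Aux}(a) and Taylor's theorem for $q_0$, there is a
polynomial $\Pi$ of degree $\leq3$ with $|w-\Pi|\leq C$. Every point is within $C/M$
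of a zero of $w$, so $\sup|\Pi|\leq C+CM^{-1}\sup|\Pi|$. Hence $|w|\leq C$.
Since $\mu=2$ where $q<0$, it follows that
\begin{equation}\label{eq:Negative}
 \int_{B_1}\max(-w,0)\,dx\leq Cm .
\end{equation}

On $Q$ we have
\begin{equation*}
 \Delta^2q=N(\mu1_Q)+N(\mu1_{\R^n\setminus Q})+(\Delta^2q_0-N1).
\end{equation*}
The last term is $O(G)$. In the second term the points $z$ with
$|z-x_Q|\geq r_0/2$ contribute $O(1)$. By \eqref{eq:Kernel}, the remaining points
contribute a nonpositive function whose values on $|x-x_Q|<r/4$ are mutually
comparable. For the first term, let $\varphi$ be a test function and
$\varphi_r=\varphi(4(\cdot-x_Q)/r)$. The symbol of the transpose $N^t$ is bounded by
$C(1+|\xi|)$, and so
\begin{equation*}
 \Big|\int\mu1_QN^t\varphi_r\Big|\leq Cmr^n\int(1+|\xi|)|\widehat{\varphi_r}|\,d\xi
 \leq Cmr^{n-1}\|\varphi\|_{H^{9/4}(\R^n)} .
\end{equation*}
After scaling we obtain
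\begin{equation}\label{eq:Scaled}
 \Delta^2w=F-\tau,\qquad\|F\|_{H^{-9/4}(\R^n)}\leq Cm,\qquad
 \tau\geq0,\quad\sup_{B_1}\tau\leq C\inf_{B_1}\tau .
\end{equation}

The function $\varphi=(1-|x|^2)_+^5$ is $C^4$, and there exists $\theta\in(0,1)$ such
that $\Delta^2\varphi>0$ for $\theta\leq|x|<1$. Fix $\theta<\theta_1<\theta_2<1$.
From \eqref{eq:Scaled} we have $\int w\Delta^2\varphi+\int\tau\varphi\leq Cm$, which
together with \eqref{eq:Negative} implies
\begin{equation*}
 \|w\|_{L_1(B_{\theta_2})}+\sup_{B_1}\tau\leq C\big(\|w\|_{L_\infty(B_\theta)}+m\big).
\end{equation*}
The interior estimate for $\Delta^2$ and the embedding $H^{7/4}\subset C^{0,1/2}$
(valid for $n\leq2$) then give
\begin{equation*}
 \|w\|_{C^{0,1/2}(B_{\theta_1})}\leq C\big(\|w\|_{L_\infty(B_\theta)}+m\big).
\end{equation*}
Using the zeros of $w$ once more, we find
$\|w\|_{L_\infty(B_\theta)}\leq CM^{-1/2}(\|w\|_{L_\infty(B_\theta)}+m)$, and hence
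\begin{equation}\label{eq:Small}
 \|w\|_{L_\infty(B_\theta)}\leq CM^{-1/2}m .
\end{equation}

Finally, the means of $1-\bv$ and $1+\bv$ over $Q$ are both at least $m$, so that
$I_\pm\geq cm/r$ on $Q$. For large $K$, \eqref{eq:Basic} and \eqref{eq:Mixed} yield
$(\sgn w)\Delta^2w\leq-cm$ on $\{w\neq0\}$. By \eqref{eq:Small} we can apply
Lemma~\ref{lem:DeadCore} to $w/(cm)$ if $M$ is large. Then $w=0$ on $B_{\theta/2}$,
and this ball contains one of the rescaled cubes.
\end{proof}

\begin{theorem}\label{thm:Reg}
Under {\rm(S)} there exists $s\in(0,\frac12)$, independent of $f$ and $y_d$, such that
$\bar u_0\in H^s(\sigma)$ for all $\sigma\in\Sigma$.
\end{theorem}
\begin{proof}
Finitely many charts cover $\bar\sigma$, so it suffices to prove $\bv\in H^s(Q_0)$.
Let $\mathcal Q_j$ be the partition of $Q_0$ into open cubes of side $r_j=M^{-j}$.
We call a cube $Q$ \emph{null} if $q=0$ on $Q\cap\sigma$. We put $b(Q)=0$ for a null
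cube and $b(Q)=(1-v_Q^2)^{1/2}$ otherwise.

Let $Q\in\mathcal Q_j$ and let $Q'\in\mathcal Q_{j+1}$ range over its $M^n$ children.
If $b(Q)=0$, then $b(Q')=0$ for all $Q'$. Otherwise the Cauchy-Schwarz inequality gives
\begin{equation*}
 b(Q')\leq\frac{1-v_Qv_{Q'}}{b(Q)} .
\end{equation*}
The right-hand sides have the mean $b(Q)$, and each of them is at least
$(1-|v_Q|)/b(Q)\geq b(Q)/2$. Thus the mean of the $b(Q')$ is at most $b(Q)$.
If Lemma~\ref{lem:Pore} applies to $Q$, then $b(Q')=0$ for one child, and the mean is at
most $(1-\frac12M^{-n})b(Q)$.

Let $\beta=1/(2k)\leq1/4$. The cubes in $\mathcal Q_j$ that meet $\sigma$ and contain a
point with $\delta\leq r_j^\beta$ have total measure $O(r_j^\beta)$. The other cubes
that meet $\sigma$ lie in $\sigma_0$, and $G\leq Cr_j^{-1/2}$ on them. If such a cube
violates \eqref{eq:Mixed}, then $b(Q)\leq Cr_j^{1/4}$. Consequently
$b_j=\sum_{Q\in\mathcal Q_j}|Q|b(Q)$ satisfies
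\begin{equation*}
 b_{j+1}\leq\big(1-\tfrac12M^{-n}\big)b_j+Cr_j^\beta .
\end{equation*}
Hence $b_j\leq Cr_j^\vartheta$ for some $\vartheta\in(0,\beta)$ that depends only on
$M$, $n$ and $k$.

Let $v_j$ be the $L_2$ projection of $\bv$ onto the piecewise constant functions on
$\mathcal Q_{2j}$, whose mesh size is $r_j^2$. If $Q\in\mathcal Q_j$ is not null, then
$\|\bv-v_j\|_{L_2(Q)}^2\leq|Q|(1-v_Q^2)\leq|Q|b(Q)$. If $Q\subset\sigma_0$ is null and
$\delta>r_j^\beta$ on $Q$, then Lemma~\ref{lem:Aux}(c) gives
$|\nabla\bv|\leq Cr_j^{-7/4}$ outside a boundary layer of width $r_j^{5/4}$, so that
$\|\bv-v_j\|_{L_2(Q)}^2\leq C|Q|r_j^{1/4}$. Altogether we have
\begin{equation*}
 \|\bv-v_j\|_{L_2(Q_0)}^2\leq Cr_j^\vartheta .
\end{equation*}
The inverse estimate
$\|v_{j+1}-v_j\|_{H^s(Q_0)}\leq Cr_j^{-2s}\|v_{j+1}-v_j\|_{L_2(Q_0)}$, valid for $s<1/2$,
shows that $v_j$ converges in $H^s(Q_0)$ for $s<\vartheta/4$.
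\end{proof}

\subsection{The Optimal Result in Two Dimensions}
Let $d=2$ and let $J_0$ be a compact interval in $\sigma_0$. By symmetry we can assume
$\int_{J_0}\bv\geq0$, and then $I_-\geq c/|J_0|$ on $J_0$. If $J_0$ is a sufficiently
short interval around a given point, \eqref{eq:Basic} implies
\begin{equation}\label{eq:NegativeArcs}
 q''''\geq1\qquad\text{on $J_0\cap\{q<0\}$}.
\end{equation}
There is no such inequality on $\{q>0\}$ in general. We call a point of $J_0\cap\{q>0\}$
\emph{exceptional} if $q''$ has a local minimum there. We write $\mu=1-\bv$ and
\begin{equation*}
 [w]_r=\|w(\cdot+r)-w\|_{L_1(\R)}\qquad\text{for $0<r\leq\tfrac12$}.
\end{equation*}

\begin{lemma}\label{lem:Chain}
If an open interval $J\subset J_0$ contains no exceptional point, then
$[\mu1_J]_r\leq Cr|\ln r|$, where $C$ is independent of $J$.
\end{lemma}
\begin{proof}
We may assume that $q$ has zeros in $\bar J$. Let $x_-$ and $x_+$ be the first and the last
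one. An \emph{arc} is a component $(x_0,x_1)$ of $(x_-,x_+)\cap\{q\neq0\}$. On its closure we put
\begin{equation*}
 w=|q|,\qquad\ell=x_1-x_0,\qquad s_i=|w'(x_i)|,\qquad\alpha_i=w''(x_i).
\end{equation*}
By the hypothesis and \eqref{eq:NegativeArcs}, $w''$ has no local minimum in $(x_0,x_1)$.
So it first increases and then decreases, where either part may be empty. Since $w''<0$
somewhere, we have $\min(\alpha_0,\alpha_1)<0$. We speak of a \emph{left} arc if $\alpha_0<0$
and of a \emph{right} arc if $\alpha_1<0$.

We claim that if $\alpha_1\geq0$, then
\begin{equation}\label{eq:Slopes}
 s_0\geq s_1,\qquad\text{and}\qquad s_0\geq2s_1+\ell^3/24\quad\text{if $q<0$ on the arc.}
\end{equation}
Indeed, there is a zero $x_*$ of $w''$ such that $w''$ increases on $(x_0,x_*)$ and is
nonnegative on $[x_*,x_1]$. On the first interval
$\big((w')^2-2ww''\big)'=-2ww'''\leq0$, which gives $|w'(x_*)|\leq s_0$. On the second one
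$w'$ increases to $-s_1$, which gives $s_1\leq|w'(x_*)|$. If $q<0$ on the arc, we use
$w(x_0)=w(x_1)=0$ and represent the concave function $w''$ by the Green's function of the
interval to find
\begin{align*}
 s_0-2s_1&=\int_0^\ell\Big(\frac{3t}\ell-1\Big)w''(x_0+t)\,dt\\
 &=\frac{\ell\alpha_1}2-\int_0^\ell\frac{t^2(\ell-t)}{2\ell}w''''(x_0+t)\,dt
 \geq\frac{\ell^3}{24}.
\end{align*}

For a left arc we have $s_0>0$, because $w\geq0$ and $\alpha_0<0$. Thus $x_0$ is a simple
zero of $q$. Either $x_0=x_-$, or $x_0$ is the right endpoint of an arc of the opposite sign
that has $\alpha_1>0$ and is therefore a left arc. When we continue to the left, the slope
never decreases and it at least doubles across every second arc, by \eqref{eq:Slopes}.
Since $q'$ is bounded on $J_0$, we reach $x_-$ after finitely many steps.

The left arcs therefore form a finite or infinite sequence of adjacent intervals starting at
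$x_-$. By \eqref{eq:Slopes}, the $j$-th one on which $q<0$ has length at most $C2^{-j/3}$,
unless it is the last left arc. The same holds for the right arcs, starting at $x_+$.
The two sequences are separated by an interval $Z$, possibly empty, on which $q=0$.

Up to a null set, $\mu$ equals $2$ on $J\cap\{q<0\}$ and vanishes on the rest of
$J\setminus Z$. Since $[1_I]_r=2\min(r,|I|)$ for an interval $I$, we obtain
\begin{equation*}
 [\mu1_{J\setminus Z}]_r\leq Cr+C\sum_{j\geq1}\min(r,2^{-j/3})\leq Cr|\ln r| .
\end{equation*}
The same bound holds for $[\mu1_Z]_r$ by Lemma~\ref{lem:Aux}(c).
\end{proof}

Many exceptional points can occur only where the control is extremely close to the upper
bound. The proof uses the sign of the divided differences of the Cauchy kernel, which is
familiar from Loewner's theory (cf.\ \cite{Donoghue}).

\begin{lemma}\label{lem:Loewner}
For every integer $\nu\geq1$ there exists $C_\nu$ such that
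$\int_J\mu\,dx\leq C_\nu|J|^{2\nu}$ for every interval $J\subset J_0$ that contains $\nu$
exceptional points.
\end{lemma}
\begin{proof}
Let $e_1,\dots,e_\nu$ be these points, and let $\lambda(w)$ be the divided difference of $w$
at the double nodes $e_1,e_1,\dots,e_\nu,e_\nu$. It vanishes on polynomials of degree
$\leq2\nu-2$, it is bounded by $\sup_J|w^{(2\nu-1)}|$ for $w\in C^{2\nu-1}(J)$, and
\begin{equation}\label{eq:Cauchy}
 \lambda\Big(\frac1{\cdot-z}\Big)=-\frac1{\Pi(z)},\qquad
 \Pi(z)=\prod_{l=1}^\nu(z-e_l)^2,\qquad z\in\mathbb C\setminus\{e_1,\dots,e_\nu\}.
\end{equation}
Since $q'''(e_l)=0$ and $q''''(e_l)\geq0$, we have
\begin{equation*}
 \lambda(q''')=\sum_lq''''(e_l)\prod_{j\neq l}(e_l-e_j)^{-2}\geq0 .
\end{equation*}
Let $H(x,z)$ be the kernel of $\p^3P$. As $q=q_0-P1+P\mu$ and $\mu$ vanishes near the nodes,
it follows that
\begin{equation}\label{eq:Divided}
 -\int\lambda\big(H(\cdot,z)\big)\mu(z)\,dz\leq C .
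\end{equation}

The operator $\p^3P$ is classical of order $0$ with the principal symbol $-i\omega\sgn\xi$.
We expand its symbol, written as a function of $(z,\xi)$, and take the inverse Fourier
transforms of the homogeneous terms. For $x\neq z$ near $J_0$ this yields
\begin{equation*}
 H(x,z)=\frac{\omega(z)}{\pi(x-z)}
 +\sum_{j=0}^{2\nu-1}\sum_\pm a_j^\pm(z)(x-z)^j\ln(x-z\pm i0)+H_\nu(x,z),
\end{equation*}
where the $a_j^\pm$ are bounded and $H_\nu(\cdot,z)$ is bounded in $C^{2\nu-1}$.
To estimate the middle terms we write
\begin{equation*}
 \ln(x-z\pm i0)=\ln(x-z\pm i)\mp i\int_0^1\frac{dt}{x-z\pm it},
\end{equation*}
and we note that $(x-z)^j/(x-z\pm it)$ differs from $(\mp it)^j/(x-z\pm it)$ by a polynomial
in $x$ of degree $\leq2\nu-2$. With $R=\max_l|z-e_l|$, \eqref{eq:Cauchy} gives
\begin{align*}
 \big|\lambda\big((\cdot-z)^j\ln(\cdot-z\pm i0)\big)\big|
 &\leq C+\int_0^1\frac{dt}{|\Pi(z\mp it)|}\\
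 &\leq C+\frac1{\Pi(z)}\int_0^\infty\frac{R^2\,dt}{R^2+t^2}=C+\frac{\pi R}{2\Pi(z)} .
\end{align*}
Hence there exists $r_\nu>0$ such that $-\lambda(H(\cdot,z))\geq c/\Pi(z)-C$ whenever
$|J|\leq r_\nu$ and $\dist(z,J)\leq r_\nu$. For $\dist(z,J)>r_\nu$ the function
$\lambda(H(\cdot,z))$ is bounded and compactly supported. Thus \eqref{eq:Divided} implies
$\int_J\mu/\Pi\leq C$, and $\Pi\leq|J|^{2\nu}$ on $J$. The case $|J|>r_\nu$ is trivial.
\end{proof}

\begin{theorem}\label{thm:Reg2D}
Let $d=2$. Under {\rm(S)} we have $\bar u_0\in H^s_{\rm loc}(\G\setminus E)$ for every $s<1/2$.
In particular $\bar u_0\in H^s(\G)$ for every $s<1/2$ if $\O$ is smooth.
\end{theorem}
\begin{proof}
Fix $\nu$ and divide $J_0$ into $O(r^{-1/(2\nu)})$ intervals $J$ of length at most
$r^{1/(2\nu)}$. If $J$ contains at least $\nu$ exceptional points, then
$[\mu1_J]_r\leq2\int_J\mu\leq Cr$ by Lemma~\ref{lem:Loewner}. Otherwise the exceptional points
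divide $J$ into at most $\nu$ intervals to which Lemma~\ref{lem:Chain} applies. Therefore
$w=\mu1_{J_0}$ satisfies
\begin{equation*}
 \|w(\cdot+r)-w\|_{L_2(\R)}^2\leq2[w]_r\leq Cr^{1-1/(2\nu)}|\ln r| .
\end{equation*}
This implies $w\in H^s(\R)$ for $s<\frac12-\frac1{4\nu}$, and $\nu$ is arbitrary.
\end{proof}

\section{Chattering of the Optimal Control}\label{sec:Chattering}
We call $x_0\in\p D\setminus E$ a \emph{chattering point} if $q$ takes both signs in every
neighborhood of $x_0$. Each neighborhood then contains nonempty open sets on which
$\bar u_0=\phi_1$ and on which $\bar u_0=\phi_2$. In this section $d=2$ or $3$.

\subsection{A Junction Theorem}
\begin{lemma}\label{lem:Touch}
Suppose that $q\geq0$ near $x_*\in\sigma_0$, that $q(x_*)=\Delta q(x_*)=0$, and that
$\Delta q(x)\geq\xi\cdot(x-x_*)-C|x-x_*|^2$ near $x_*$ for some $\xi\in\R^n$. Then $\xi=0$.
\end{lemma}
\begin{proof}
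We take $x_*=0$ and put $w=\Delta q$ and $z=w-\xi\cdot x+C|x|^2$. Let $\chi\geq0$ be a radial
cut-off function that equals $1$ near $0$ and is supported where $z\geq0$.
By Lemma~\ref{lem:Aux}(b), the Poisson integral of $\chi w$ at the point $(0,t)$ is $O(t)$.
The odd function $\chi\,\xi\cdot x$ does not contribute to it, so
\begin{equation*}
 \int\chi z\,(t^2+|x|^2)^{-(n+1)/2}\,dx\leq C\qquad\forall\,t>0 .
\end{equation*}
By monotone convergence $\chi z|x|^{-n-1}$ is integrable, and hence
\begin{equation}\label{eq:Differentiable}
 \int_{B_r}|w-\xi\cdot x|\,dx=o(r^{n+1}).
\end{equation}
The mean of $q$ over $\p B_r$ has the derivative $|\p B_r|^{-1}\int_{B_r}w=o(r^2)$.
Since $q\geq0=q(0)$, we conclude that $\int_{B_r}|q|=o(r^{n+3})$. With
$\varphi=\chi\,\xi\cdot x$ we therefore have
\begin{equation*}
 \int w\,\varphi(x/r)\,dx=r^{-2}\int q\,(\Delta\varphi)(x/r)\,dx=o(r^{n+1}).
\end{equation*}
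By \eqref{eq:Differentiable} the left-hand side equals
$r^{n+1}\int\chi(\xi\cdot x)^2dx+o(r^{n+1})$.
\end{proof}

\begin{theorem}\label{thm:Junction}
Assume {\rm(S)}. If $x_0\in\p D\cap\sigma_0$ and
\begin{equation}\label{eq:Threshold}
 c_0\min\big(I_+(x_0),I_-(x_0)\big)>g(x_0),
\end{equation}
then $x_0$ is a chattering point. In particular, at every $x_0\in\p D\setminus E$ that is not a
chattering point we have
\begin{equation}\label{eq:Tangential}
 \int_\G\frac{|\bar u_0-\phi_i|}{|x-x_0|^d}\,ds<\infty\qquad\text{for $i=1$ or $i=2$.}
\end{equation}
\end{theorem}
\begin{proof}
Suppose that \eqref{eq:Threshold} holds and that, say, $q\geq0$ in a ball $B$ centered at
$x_0$. By lower semicontinuity we can assume $c_0I_+>g$ in $B$. Let $w=\Delta q$ and
$Z=\{q=w=0\}$, so that $x_0\in Z$. Since $q$ is $C^2$, we have $w=0$ a.e.\ on $\{q=0\}$.
Hence $\bv=1$ a.e.\ in the open set $B\setminus Z$, and \eqref{eq:Basic} gives
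\begin{equation}\label{eq:Super}
 \Delta w<0\qquad\text{in $B\setminus Z$}.
\end{equation}

As $x_0\notin D$, some spherical mean of $q$ about $x_0$ is positive. Consequently there is a
smaller concentric ball $B'$ such that the mean of $w$ over $\p B'$ is positive. The harmonic
function $h$ in $B'$ with the boundary values $w$ satisfies $h(x_0)>0=w(x_0)$. After adding a
small linear function to $h$ and shrinking $B'$ slightly, we may assume that $h$ is nonconstant
and harmonic near $\bar B'$, and that $\max_{\bar B'}(h-w)>\max_{\p B'}(h-w)$.

We conclude by a translation argument of the kind used for the removability of level sets
(cf.\ \cite{JL}). For small $e\in\R^n$ the maximum
\begin{equation*}
 m(e)=\max_{x\in\bar B'}\big(h(x+e)-w(x)\big)
\end{equation*}
is attained at an interior point $x(e)$, which lies in $Z$ by \eqref{eq:Super}. Thus
$w(x)\geq h(x+e)-h(x(e)+e)$ in $B'$, and Lemma~\ref{lem:Touch} yields $\nabla h(x(e)+e)=0$.
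It follows that $m(e')\geq m(e)-C|e'-e|^2$ for all small $e$ and $e'$, so $m$ is constant.
But then
\begin{equation*}
 h(x(0)+e)\leq m(e)+w(x(0))=h(x(0))
\end{equation*}
for all small $e$, which contradicts the strong maximum principle.
\end{proof}

\begin{remark}\rm
By \eqref{eq:Tangential}, the mean of $|\bar u_0-\phi_i|$ over a ball of radius $r$ about $x_0$
is $o(r)$. So the optimal control never jumps from a singular region directly to a region where
it equals one of the bounds, across an interface inside a side.
\end{remark}

\subsection{Stability of Chattering}
\begin{theorem}\label{thm:Open}
Let $\O$, $A$, $\kappa$, $f$, $\phi_1$ and $\phi_2$ satisfy {\rm(S)}. There exist an open set
$O\subset\G\setminus E$ and a nonempty set $\mathcal Y\subset C^\infty(\bar\O)$, open with respect
to the norm of $H^4(\O)$, such that the following holds for all $y_d\in\mathcal Y$.
\begin{enumerate}[\rm(a)]
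\item $O\cap\p D$ is nonempty and consists of chattering points.
\item $\phi_1<\bar u_0<\phi_2$ on $O\cap D$.
\item If $d=2$, then $\bar u_0$ jumps infinitely often in $O$ from one bound to the other.
 In particular it is neither in $H^{1/2}(O)$ nor of bounded variation.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a chart and a ball with $\bar B_{2R}\subset\sigma_0$, and let $C_2$ be the maximum of
$C_0\delta^{-k}$ on $\bar B_{2R}$. There exists $\iota>0$ such that $|v|\leq1$ and
$\|S(\psi v)\|_\LT\leq\iota$ imply
\begin{equation}\label{eq:Iota}
 c_0I_\pm[v]\geq C_2+2\quad\text{and}\quad|Tv|\leq\tfrac12\eps_0(R/2)^4\qquad\text{on $B_{2R}$}.
\end{equation}
The second estimate holds because $S^*:\LT\to C(\bar B_{2R})$ is bounded, by local $H^2$
regularity. For the first one we replace $|x-z|^{-d}$ by $\min(|x-z|^{-d},L)$, with $L$ so large
that the integral of this kernel over $\G$ exceeds $(C_2+3)/c_0$. The truncated kernels form a
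compact subset of $\LTG$, and $\|S(\psi v)\|_\LT\to0$ implies $v\rightharpoonup0$ because $S$ is
injective.

Choose $r<R/2$ such that $\|S(\psi v1_{B_r})\|_\LT<\iota$ for all $|v|\leq1$, and put
$O=\{r<|x|<R\}$. Let $\varphi$ be smooth on $\G$, positive in $B_r$ and zero elsewhere.
For $t>0$ let $v_t$ solve \eqref{eq:Reduced} with $q_d=t\varphi$. Comparing $v_t$ with
$v_t1_{B_r}$ and with the constant $1$, we find
\begin{equation}\label{eq:Compare}
 \|S(\psi v_t)\|_\LT<\iota\qquad\text{and}\qquad t\langle\varphi,\psi(1-v_t)\rangle\leq C .
\end{equation}

We claim that $Tv_t(x_1)\neq0$ for some $t>0$ and some $x_1\in O$. Otherwise let $v$ be a weak
limit point of $v_t$ as $t\to\infty$. Then $Tv=0$ on $O$, and \eqref{eq:Compare} shows that $v=1$
on $B_r$ and that \eqref{eq:Iota} holds. By Lemma~\ref{lem:Key}, $\Delta Tv$ is strictly
subharmonic in $B_r$. Since $Tv$ is $C^2$, both $\nabla Tv$ and $\Delta Tv$ vanish on $\p B_r$.
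Thus $\Delta Tv$ is negative in $B_r$ and has integral zero, which is impossible.

Fix such $t$ and $x_1$. By \eqref{eq:Reduced} we have
$\|S(\psi(\bv-v_t))\|_\LT^2\leq C\|q_d-t\varphi\|_\LTG$. Hence $t\varphi$ has an open neighborhood in
$\LTG\cap C^4(\bar B_{2R})$ such that, for $q_d$ in this neighborhood, $\bv$ satisfies
\eqref{eq:Iota}, $q(x_1)\neq0$, and
\begin{equation*}
 |\Delta^2q_d|\leq1,\quad|q_d|\leq\tfrac12\eps_0(R/2)^4\qquad\text{on $B_{2R}\setminus B_r$}.
\end{equation*}
Let $\mathcal Y$ be the set of the $y_d\in C^\infty(\bar\O)$ for which $q_d=S^*(y_d-y_m)$ lies in this
neighborhood. It is open by local elliptic regularity. To see that it is nonempty, write
$\varphi=S^*(\cL\zeta)$ with a smooth $\zeta$ as in \eqref{eq:Green}. Then take
$y_d=\hat y+t\cL\zeta$, where $\hat y\in C^\infty(\bar\O)$ agrees with $y_m$ in a fixed neighborhood of
$\bar B_{2R}$ and is sufficiently close to $y_m$ in $\LT$.

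For $y_d\in\mathcal Y$ we have
\begin{equation}\label{eq:Absorbing}
 c_0I_\pm\geq g+1\quad\text{and}\quad|q|\leq\eps_0(R/2)^4\qquad\text{on $B_{2R}\setminus B_r$}.
\end{equation}
We apply Lemma~\ref{lem:DeadCore} to the balls of radius $R/2$ centered on $\p B_R$ and obtain
$\p B_R\subset D$. On the radial segment from $\p B_R$ to $x_1$ there is a first point
$x_0\notin D$, and $x_0\in O\cap\p D$. Now (a) follows from Theorem~\ref{thm:Junction}.
Part (b) follows from \eqref{eq:Basic}, \eqref{eq:Absorbing} and Lemma~\ref{lem:Aux}(c), since
$\Delta^2q=0$ in $D$.

If $d=2$, then $q$ vanishes on one side of $x_0$, so infinitely many components of $\{q\neq0\}$
accumulate at $x_0$ from the other side. On these components $|q|''$ is strictly concave by
\eqref{eq:Basic} and \eqref{eq:Absorbing}. As in the proof of Lemma~\ref{lem:Chain}, each of them
has a simple zero of $q$ as an endpoint. This proves (c).
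\end{proof}

\begin{remark}\rm
For $d=2$ and $y_d\in\mathcal Y$, the number of times that $\bar u_\gamma$ passes from one bound to
the other tends to infinity as $\gamma\downarrow0$. This follows from \eqref{eq:Projection}, because
$\bar p_\gamma\to\bar p_0$ uniformly on $O$ by Theorem~\ref{thm:Tikhonov} below.
\end{remark}

\section{The Discrete Problem}\label{sec:Discrete}
We use the discretization of \cite{BS} without the boundary correction operator. Let $V_*$ be a
finite dimensional subspace of $\HOne$, and let $R_*$ be the projection onto $V_*$ that is
orthogonal with respect to $a(\cdot,\cdot)$. We partition the sides of $\G$ into shape regular
elements (curved if $\O$ is smooth) of diameter at most $\rho\leq1$, and $Q_\rho$ is the $\LTG$
projection onto the piecewise constant functions. For a weight $\gamma_*\in(0,1]$ we compute
\begin{equation}\label{eq:DP}
 (\bar y_*,\bar u_*)=\argmin_{(y_*,u_*)}
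 \frac12\big[\|y_*-y_d\|_\LT^2+\gamma_*\|u_*\|_\LTG^2\big],
\end{equation}
where $u_*$ is piecewise constant, $Q_\rho\phi_1\leq u_*\leq Q_\rho\phi_2$, and $y_*\in V_*$ satisfies
\eqref{eq:PDE} with $u=u_*$ for all $z\in V_*$.

For $F\in\LT$ let $z_F\in\HOne$ solve $a(z_F,z)=\int_\O Fz\,dx$ for all $z\in\HOne$. We measure the
quality of the discretization by
\begin{equation}\label{eq:Eta}
 \Theta_*=\sup_{\|F\|_\LT\leq1}\|z_F-R_*z_F\|_\HOne\qquad\text{and}\qquad
 \eta=\Theta_*^{3/4}+\rho^{1/2}.
\end{equation}

\begin{remark}\label{rem:Spaces}\rm
If $A$ is smooth and $\O$ is a convex polyhedral domain, then $\Theta_*\leq Ch$ for the $P_1$ finite
element space with mesh size $h$. If $A$ is rough in the interior of a polyhedral domain, one can
take the ideal multiscale space of \cite{HM} with coarse mesh size $H$. Then
$\Theta_*\leq C(H+\Theta_h)$, where $\Theta_h$ is the corresponding number for the underlying fine
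space (cf.\ \cite[Section~6.2]{BS}).
\end{remark}

\section{An Abstract Error Analysis}\label{sec:Analysis}
In this section $s\in(0,\frac12)$ is the exponent from Theorem~\ref{thm:Reg}. If $\O$ is a smooth
planar domain, it can be any number in $(0,\frac12)$ by Theorem~\ref{thm:Reg2D}.

\subsection{The Regularization Error}
The regularity of $\bar u_0$ implies an approximate source condition in the sense of \cite{Hofmann}.

\begin{lemma}\label{lem:Source}
For every $t\in(0,1]$ there exists $F_t\in\LT$ such that
\begin{equation*}
 \|\bar u_0-S^*F_t\|_\LTG\leq Ct^s\qquad\text{and}\qquad\|F_t\|_\LT\leq Ct^{s-3/2}.
\end{equation*}
\end{lemma}
\begin{proof}
We treat each side $\sigma$ separately. Since $s<1/2$, Hardy's inequality gives
$\delta^{-s}\bar u_0\in L_2(\sigma)$. We cut off $\bar u_0$ near $E$, mollify at the scale $2^{-j}$ and
take differences. This yields $\bar u_0|_\sigma=\sum_{j\geq0}w_j$, where $w_j$ vanishes within the
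distance $2^{-j}$ of $E$ and
\begin{equation*}
 \|w_j\|_{L_2(\sigma)}+4^{-j}\|w_j\|_{H^2(\sigma)}\leq C2^{-js}.
\end{equation*}
Let $\mathbf n$ be the outer unit normal, and define
\begin{equation*}
 \zeta_j\big(x-\tau A(x)\mathbf n(x)\big)=w_j(x)\chi(2^j\tau)
 \qquad\text{for $x\in\sigma$ and small $\tau\geq0$},
\end{equation*}
where the cut-off function $\chi$ equals $1$ near $0$. If the support of $\chi$ is small enough, then
$\zeta_j$ extends by zero to a function in $H^2(\O)$ that is supported in $U$ and vanishes near the
other sides. Its conormal derivative is zero and $\|\zeta_j\|_{H^2(\O)}\leq C2^{j(3/2-s)}$.
By \eqref{eq:Green} we can take the sum of the $\cL\zeta_j$ with $2^{-j}\geq t$.
\end{proof}

\begin{theorem}\label{thm:Tikhonov}
Under {\rm(S)} we have, for all $\gamma\in[0,1]$,
\begin{equation}\label{eq:Tikhonov}
 \|\bar u_\gamma-\bar u_0\|_\LTG\leq C\gamma^{s/3}\qquad\text{and}\qquad
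 \|\bar y_\gamma-\bar y_0\|_\LT\leq C\gamma^{1/2+s/3}.
\end{equation}
If $\O$ is a smooth planar domain, then for every choice of the other data there is a target $y_d$
satisfying {\rm(S)} such that
$\|\bar u_\gamma-\bar u_0\|_\LTG\geq c_\eps\gamma^{1/6+\eps}$ for every $\eps>0$ and all small $\gamma$.
\end{theorem}
\begin{proof}
Let $\gamma>0$ and $e=\bar u_\gamma-\bar u_0$. We add the inequalities \eqref{eq:VI} for the weights
$\gamma$ and $0$ and use Lemma~\ref{lem:Source} with $t=\gamma^{1/3}$ to obtain
\begin{equation*}
 \|Se\|_\LT^2+\gamma\|e\|_\LTG^2\leq-\gamma\langle\bar u_0,e\rangle
 \leq C\gamma^{1/2+s/3}\big(\gamma^{1/2}\|e\|_\LTG+\|Se\|_\LT\big).
\end{equation*}
This implies \eqref{eq:Tikhonov}.

For the lower bound, let $v$ take the values $\pm1$ and have exactly two jumps, with $v(x)=\sgn x$
near the origin of a chart. Up to an operator of order $-1$, $\p^3P$ is $\omega$ times the Hilbert
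transform. Therefore
\begin{equation*}
 -(Tv)'''(x)=\frac{2\omega(0)}\pi\ln\frac1{|x|}+O(1)\qquad\text{as $x\to0$}.
\end{equation*}
If we take $q_d$ near $0$ to be the Taylor polynomial of degree two of $Tv$, then $q=q_d-Tv$ satisfies
$\sgn q=v$ and $|q'(x)|\leq Cx^2\ln(1/|x|)$ there. We also obtain $\sgn q=v$ near the other jump with a
steep affine function $q_d$, and near every other point with a constant $q_d$. A partition of unity
gives $q_d\in C^\infty(\G)$ with all these properties. By \eqref{eq:Green} it is generated by a target
$y_d=y_m+\cL\zeta$ that satisfies (S), and $\bv=v$ by \eqref{eq:Sign}.

The trace of $\bar p_\gamma-\bar p_0$ is bounded in $H^3(\G)$, and its norm in $H^{3/2}(\G)$ is at most
$C\|Se\|_\LT$. By \eqref{eq:Tikhonov} with $s$ close to $1/2$ and interpolation, its norm in $C^1(\G)$ is
at most $C_\eps\gamma^{2/3-\eps}$. Hence $|\bar p_\gamma'|\leq C_\eps\gamma^{2/3-\eps}$ for
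$|x|\leq\gamma^{1/3}$, and by \eqref{eq:Projection} the Lipschitz constant of $\bar u_\gamma$ on this
interval is at most $C_\eps\gamma^{-1/3-\eps}$. Since $\bar u_0$ jumps at $0$, we have $|e|\geq c$ on an
interval of length $c_\eps\gamma^{1/3+\eps}$.
\end{proof}

\subsection{The Discretization Error}
The next lemma follows the proof of \cite[Theorem~4.1]{BS}, with the bounds of the control used in
place of the coercivity provided by $\gamma$.

\begin{lemma}\label{lem:Energy}
If $\gamma_*=\gamma\in(0,1]$, then
$\|\bar y_\gamma-\bar y_*\|_\LT+\gamma^{1/2}\|\bar u_\gamma-\bar u_*\|_\LTG\leq C\eta$.
\end{lemma}
\begin{proof}
We drop the subscript $\gamma$. Let $\tilde u=Q_\rho\bar u$, which is admissible in \eqref{eq:DP}, and let
$\tilde y\in V_*$ be its discrete state. From \eqref{eq:Adjoint} we have
$\int_\O(\bar y-y_d)(\tilde y-\bar y_*)\,dx=\langle R_*\bar p,\tilde u-\bar u_*\rangle$.
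The optimality condition for \eqref{eq:DP} and Young's inequality then give
\begin{align}\label{eq:Energy}
 &\|\bar y-\bar y_*\|_\LT^2+\gamma\|\bar u-\bar u_*\|_\LTG^2\\
 &\qquad\leq\|\bar y-\tilde y\|_\LT^2+\gamma\|\bar u-\tilde u\|_\LTG^2
 +2\langle R_*\bar p+\gamma\bar u,\tilde u-\bar u_*\rangle .\notag
\end{align}
All controls here are uniformly bounded. Duality arguments and the multiplicative trace inequality
(cf.\ \cite{BScott}) yield
\begin{equation*}
 \|\bar y-\tilde y\|_\LT\leq C(\Theta_*+\rho^{1/2})\qquad\text{and}\qquad
 \|\bar p-R_*\bar p\|_\LTG\leq C\Theta_*^{3/2}.
\end{equation*}

A theorem of Ne\v cas (cf.\ \cite[Theorem~4.24]{McLean}) states that, for real symmetric Lipschitz
coefficients on a Lipschitz domain, an $H^1$ solution with source in $\LT$ and conormal derivative in
$\LTG$ has its trace in $H^1(\G)$, with the corresponding estimate. We apply it to $\bar p$ times a
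cut-off function that is supported in $U$ and equals $1$ near $\G$. It follows that $\bar p$,
\begin{equation*}
 \lambda_1=\max(\bar p+\gamma\phi_1,0),\quad\lambda_2=\min(\bar p+\gamma\phi_2,0)
 \quad\text{and}\quad\gamma\bar u=\lambda_1+\lambda_2-\bar p
\end{equation*}
are bounded in $H^1(\sigma)$ for all $\sigma\in\Sigma$, uniformly in $\gamma$. Therefore
\begin{equation*}
 \gamma\|\bar u-\tilde u\|_\LTG^2\leq C\|\gamma\bar u-Q_\rho(\gamma\bar u)\|_\LTG\leq C\rho .
\end{equation*}
Moreover, $\lambda_1\geq0\geq\lambda_2$ and $\lambda_i(\bar u-\phi_i)=0$ imply
\begin{equation*}
 \langle\lambda_i,\tilde u-\bar u_*\rangle\leq\langle\lambda_i,Q_\rho(\bar u-\phi_i)\rangle
 =\langle Q_\rho\lambda_i-\lambda_i,\bar u-\phi_i\rangle\leq C\rho .
\end{equation*}
Since $R_*\bar p+\gamma\bar u=(R_*\bar p-\bar p)+\lambda_1+\lambda_2$ and $\Theta_*\leq C$, the right-hand
side of \eqref{eq:Energy} is at most $C\eta^2$.
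\end{proof}

\begin{theorem}\label{thm:FEM}
Assume {\rm(S)}. Let $\gamma\in[0,1]$ and $\gamma_0\in(0,1]$, and let $(\bar y_*,\bar u_*)$ solve
\eqref{eq:DP} with $\gamma_*=\max(\gamma,\gamma_0)$. Then
\begin{align*}
 \|\bar y_\gamma-\bar y_*\|_\LT&\leq C\big(\eta+\gamma_0^{1/2+s/3}\big),\\
 \|\bar u_\gamma-\bar u_*\|_\LTG&\leq C\big(\eta\gamma_0^{-1/2}+\gamma_0^{s/3}\big),
\end{align*}
where $C$ is independent of $\gamma$, $\gamma_0$, $V_*$ and $\rho$. In particular, if $\eta\leq1$ and
$\gamma_0=\eta^{6/(3+2s)}$, then
\begin{equation}\label{eq:Final}
 \|\bar y_\gamma-\bar y_*\|_\LT\leq C\eta\qquad\text{and}\qquad
 \|\bar u_\gamma-\bar u_*\|_\LTG\leq C\eta^{2s/(3+2s)} .
\end{equation}
\end{theorem}
\begin{proof}
If $\gamma\geq\gamma_0$, we apply Lemma~\ref{lem:Energy}. Otherwise we apply it with the weight $\gamma_0$
and use \eqref{eq:Tikhonov} for both $\gamma$ and $\gamma_0$.
\end{proof}

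\begin{remark}\rm
The value of $s$ need not be known: for $\eta\leq1$ the choice $\gamma_0=\eta$ gives the error
$O(\eta^{s/3})$ for the control. On smooth planar domains the exponent for the control in
\eqref{eq:Final} can be any number below $1/4$.
\end{remark}

\section{Concluding Remarks}\label{sec:Conclusions}
For data that satisfy (S), error estimates for the control that are uniform in $\gamma$ require neither
a source condition nor a bang-bang condition. They hold even though the optimal control for $\gamma=0$
can have a singular region and chatter at its boundary, in a way that is stable under perturbations
of the target.

Our regularity and regularization exponents are optimal for smooth planar domains. In three
dimensions, and up to the corners of a polygon, we have only shown that $s$ is positive, and it would
be interesting to find its best value. We do not claim that the exponents in \eqref{eq:Eta} and
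\eqref{eq:Final} are optimal. We also leave open whether the tangential alternative
\eqref{eq:Tangential} can be excluded for generic targets. Finally, Remark~\ref{rem:Necessary} shows that
coefficients that are rough up to the boundary would require a different notion of regularity.

\appendix
\section{Proofs of Lemma~\ref{lem:Chart} and Lemma~\ref{lem:Aux}}\label{app:PsDO}
Besides the symbolic calculus, we use the following facts about a pseudodifferential operator of order
$m$ on $\R^n$ (cf.\ \cite[Chapter~VI]{Stein} and \cite[Chapter~13]{Taylor}). Its kernel is smooth off the
diagonal. The derivatives of order $j$ of the kernel are $O(|x-z|^{-n-m-j})$ if $n+m+j>0$, and they are
continuous and bounded if $n+m+j<0$. The operator maps $H^t$ into $H^{t-m}$ and the Zygmund space $C_*^t$
into $C_*^{t-m}$. Since $L_\infty\subset C_*^0$, operators of negative order are bounded on $L_\infty$.

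\begin{proof}[Proof of Lemma~\ref{lem:Chart}]
Choose a smooth bounded domain $\O'$ with $\bar\sigma\subset\p\O'$ that lies on the same side of $\sigma$
as $\O$. If $\O$ is smooth, we take $\O'=\O$. On $\O'$ we use the smooth extensions of $A$ and $\kappa$,
and we increase $\kappa$ in a small interior ball so that it does not vanish identically. Let $S'$ be the
corresponding Neumann solution operator.

According to \cite{BdM} (see also \cite[Chapters~10 and 11]{Grubb}), $S'$ is a classical Poisson operator,
and $T'=(S')^*S'$ is a classical pseudodifferential operator on $\p\O'$ whose principal symbol is obtained
from the half-space problem with frozen principal part. For a tangential vector $\xi$ put
\begin{equation*}
 b(x,\xi)^2=(A\mathbf n\cdot\mathbf n)(A\xi\cdot\xi)-(A\mathbf n\cdot\xi)^2,
\end{equation*}
which is a positive definite quadratic form. The decaying half-space solution with the Neumann datum
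$e^{i\xi\cdot x}$ has the modulus $b^{-1}\exp(-bt/(A\mathbf n\cdot\mathbf n))$ at the depth $t$.
Integrating its square over $t>0$, we find the principal symbol $(A\mathbf n\cdot\mathbf n)/(2b^3)$.

We choose coordinates in which $b$ is a multiple of $|\xi|$. For $n=2$ these are isothermal coordinates.
We extend $\psi|_\sigma$ to a smooth positive function on $\p\O'$ and define $Pv=\chi T'(\chi\psi v)$, where
$\chi$ is supported in the chart and equals $1$ near $\bar Q_0$. All derivatives of $T'(\psi v1_\sigma)-Pv$ are
then bounded on $Q_0$.

For $x\in\sigma$, the domains $\O$ and $\O'$ and their coefficients coincide in a ball of radius $c\delta(x)$
about $x$. In this ball $z=S(\psi v)-S'(\psi v1_\sigma)$ satisfies $\cL z=0$ with zero Neumann data. The
difference of the two adjoint states satisfies the same problem with the source $z$, and its trace is
$Tv-T'(\psi v1_\sigma)$. Both differences are bounded in $H^1$. The local regularity estimates for the Neumann
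problem and scaling therefore bound their derivatives at $x$ by negative powers of $\delta(x)$. The same
argument applies to $y_m$ and then to $q_d$, because $f$, $\phi_0$ and $y_d$ are smooth there.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Aux}]
The functions $Pv$ are bounded in $H^3\cap C_*^3$, and (a) is the standard local polynomial approximation
property of $C_*^3$.

For (b) we may ignore $q_0$, as well as the low frequency part of $(-\Delta)^{1/2}$, which maps $L_1$ into
$L_\infty$. The composition of the high frequency part with $\chi\Delta P$ has the principal symbol
$-\chi\omega$. It is thus the sum of a multiplication operator and an operator of order $-1$, and it is
bounded on $L_\infty$.

For (c) we note that $N\bv=\Delta^2q_0$ in $D\cap\sigma_0$ and that $N$ is elliptic near $\bar Q_0$. So $\bv$ is
smooth in $D\cap\sigma_0$, and there is an operator $Y$ of order $-1$ with a compactly supported kernel such
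that $\nabla\bv=\nabla YN\bv+O(1)$ on $Q_0$. Let $t$ be a small fixed multiple of
$\dist(x,\p(D\cap\sigma_0))$, and let $\chi_t$ be a cut-off function at the scale $t$ that equals $1$ near $x$.
We have
\begin{equation*}
 |\nabla Y(\chi_tN\bv)(x)|\leq C\|\chi_t\Delta^2q_0\|_{C^1}\leq CG(x)/t .
\end{equation*}
We split $(1-\chi_t)\nabla_xY(x,\cdot)$ into pieces $\varphi_i$ supported in annuli of radius $t_i=2^it$ about
$x$, with $|\nabla^4\varphi_i|\leq Ct_i^{-n-4}$. If $\Pi_i$ is the polynomial from (a) for a ball of comparable
radius containing the support of $\varphi_i$, then the action of $N\bv=\Delta^2P\bv$ on $\varphi_i$ is bounded by
\begin{equation*}
 \int|P\bv-\Pi_i|\,|\Delta^2\varphi_i|\,dz\leq C/t_i .
\end{equation*}
Summation over $i\geq0$ completes the proof.
\end{proof}

\end{document}
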